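# Generic solution differentiability for control problems with a nonregular control–state constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smooth parametric control problems with a scalar control and one mixed constraint $C\le 0$, without assuming that $C_u\ne0$ on the boundary. We assume $H_{uu}>0$, $f_u\neq0$ and $C_{uu}\ge0$. At *phase points*, where $C=C_u=0$, we require $C_{uu}>0$ and $C_xf_u\ne0$. Our results concern normal extremals that have no phase point at the two end times.

After almost every perturbation of the dynamics and the cost from an explicit family, every such extremal has finitely many arcs, non-tangential junctions and a regular shooting matrix. If it is a local minimum, it satisfies a second order sufficient condition and depends differentiably on the parameters. Phase points survive these perturbations. We classify the surviving ones and show that the control is a $C^1$-function of time and parameter across them, although the multiplier may be unbounded and the adjoint function need not be Lipschitz in the parameter.

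**Keywords:** parametric control problems, nonregular mixed constraints, phase points, solution differentiability, second order conditions, shooting techniques, genericity.

## 1. Introduction

For $p$ in a Banach space $P$, let $OC(p)$ be the problem of minimizing

$$J(x,u,p)=g(x(b),p)+\int_a^bL(t,x,u,p)\,dt \tag{1}$$

subject to

$$\dot x=f(t,x,u,p),\qquad x(a)=\varphi(p),\qquad \psi(x(b),p)=0, \tag{2}$$

$$C(t,x,u,p)\le0 . \tag{3}$$

Here $x(t)\in\mathbb R^n$, while $u\in L^\infty$ and $C$ are scalar. All data are of class $C^\infty$, and $\psi$ has values in $\mathbb R^l$ with $\operatorname{rank}\psi_x=l$. Local minima are understood in the $L^\infty$-norm of $(x,u)$.

Sensitivity theorems for $OC(p)$ rest on a list of assumptions about the unknown solution. We ask whether solution differentiability holds for a typical problem when that list is dropped.

**Solution differentiability for regular constraints.** Maurer and Pesch 1994 prove differentiability by a shooting argument. They assume finitely many boundary arcs, no contact points, $C_u\neq0$ on the boundary, non-tangential junctions, strict complementarity, a regular shooting matrix and a bounded solution of a Riccati equation. Malanowski and Maurer 1996 treat vector controls, and Bonnans and Hermant 2009 analyse the shooting method when pure state constraints are added. For the second order conditions see Zeidan 1994 and Maurer and Pickenhain 1995. Throughout this work the control gradients of the active mixed constraints are linearly independent.

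**Nonregular constraints.** A point with $C=C_u=0$ is called a *phase point*. First order necessary conditions that allow phase points are due to Dubovitskii and Milyutin; see Milyutin 2001 and Dmitruk and Osmolovskii 2022, 2023. Recent contributions include Arutyunov and Karamzin 2023 and Becerril and Cortez 2026. We know of no differentiability theorem for extremals through phase points. At such a point the multiplier formula $\mu=-H_u/C_u$, the variational system and the Riccati equation all become singular.

The geometry of the boundary trajectories is familiar from other subjects. It is that of the folded saddles and nodes found by Davydov 1989, 1995 in planar control systems, and of the singular canards in Szmolyan and Wechselberger 2001. Related singularities obstruct the computation of time-optimal speed profiles; see Pham 2014.

**Generic properties.** Second order conditions are generic in nonlinear programming (Spingarn and Rockafellar 1979). Bressan, Mazzola and Nguyen 2025 study generic conjugate points in control problems without path constraints. For (3) one cannot hope to show that the classical assumptions are generic: in the examples of Section 7, $C_u$ changes sign along an optimal boundary arc for all nearby data.

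**Results.** We work under assumptions (A1) and (A2) below, with normal extremals that have no phase point at $t=a,b$. There are three steps.

*First step.* Section 3 determines the behaviour of an extremal at a nondegenerate phase point. Certain passages, called *simple*, are singled out.

*Second step.* Sections 4 and 5 extend shooting, second order conditions and solution differentiability to extremals with simple passages (Theorem 5.1).

*Third step.* Section 6 contains the main result, Theorem 6.1. For almost every perturbation, *all* extremals are simple and have a regular shooting matrix. Hence each of them that is a local minimum is differentiable in $p$, with no assumption on its arcs or on its second variation. The main difficulty is that extremals branch and merge at phase points, so they are not parametrized by their initial values. A Lipschitz estimate (Lemma 6.2) takes the place of this parametrization.

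## 2. The parametric boundary value problem and its phase points

Put $H=L+\lambda^*f$ and $\tilde H=H+\mu C$. We often omit $p$. The letter $K$ denotes constants.

**(A1)** On an open set $\mathcal O$ of points $(t,x,\lambda,p)$ we have $H_{uu}>0$ and $f_u\ne0$ for all $u$, and $H_u=0$ has a solution $u_f(t,x,\lambda,p)$.

**(A2)** $C_{uu}\ge0$. At every phase point, $C_{uu}>0$ and $C_xf_u\ne0$.

If $f$ is affine in $u$ with $f_u\neq0$, and $L_{uu}\ge \text{const}>0$, then $\mathcal O$ can be the whole space.

Along a feasible trajectory, a time $t$ is *regular* if $C(t,x(t),u)<0$ for some $u$. Otherwise it is a *phase time*. By (A2), the only admissible control value at a phase time gives a phase point. The phase times form a closed set.

An *extremal* is a feasible pair together with an absolutely continuous $\lambda$, a function $\mu\in L^1$ and $\nu\in\mathbb R^l$ such that

$$\dot\lambda=-\tilde H_x^*,\qquad \tilde H_u=0,\qquad \mu\ge0,\qquad \mu C=0, \tag{4}$$

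$$\lambda(b)=(g+\nu^*\psi)_x^* . \tag{5}$$

**We include in this definition that $a$ and $b$ are regular and that $(t,x,\lambda,p)$ stays in $\mathcal O$.**

**Regular times.** The control is the projection of $u_f$ onto the interval $\{C\le0\}$. Near a regular point, $u$ and $\mu$ are therefore Lipschitz functions of $(t,x,\lambda)$, and $(x,\lambda)$ solves a Lipschitz ODE. The switching function

$$S(t,x,\lambda)=C(t,x,u_f(t,x,\lambda))$$

is negative on *interior arcs*. It is positive on *boundary arcs*, where $C=0$ and $\mu>0$. At its regular zeros, $S_\lambda=-C_uf_u^*/H_{uu}\ne0$.

**A normal form at a phase time $\tau$.** Let $\hat u(t,x)$ minimize $C$ near the phase point, and put $h=-C(t,x,\hat u)$. The Morse lemma gives a new control variable $w$ with

$$C=C_0\,(w^2-y),\qquad y=h/C_0,$$

where $C_0>0$ is a constant. Since $h_xf_u\ne0$, we can use $x=(y,\zeta)$ as time-dependent state coordinates. We choose $C_0$ and the sign of $w$ so that

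$$\dot y=s(t,x)+e(t,x,w)\,w,\qquad e=1\ \text{ at the phase point}. \tag{6}$$

These changes preserve (4), with $\lambda$ transformed as a covector and $C_0$ absorbed in $\mu$.

The local minimum principle states that a local minimum satisfies (4) and (5) with two modifications (Dmitruk and Osmolovskii 2022, Theorem 3; for endpoint constraints see Milyutin 2001). The cost carries a factor $\alpha_0\ge0$. Moreover, $\lambda$ has bounded variation, and $d\lambda$ contains a term $-C_x^*d\hat\mu$, where $d\hat\mu\geq0$ is a measure carried by the phase times. The next lemma shows that our definition covers the normal case $\alpha_0=1$.

LEMMA 2.1 *Let $a,b$ be regular, and let (4) hold, possibly with the additional measure. Then $s=0$ and $H_u(t,x,\hat u,\lambda)=0$ at every phase time. The measure is absolutely continuous and can be included in $\mu$.*

PROOF. Since $w^2\le y$, the function $y$ has the derivative $s(\tau)$ at its minimum $\tau$. Thus $s(\tau)=0$. Now $|\dot y|\le K|t-\tau|+K\sqrt y$, which gives $y\le K(t-\tau)^2$.

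The function $\eta=H_u(t,x,\hat u,\lambda)$ has bounded variation, and $|\eta|\le K(1+\mu)|w|$ by (4). Hence $\eta/(t-\tau)$ is integrable and $\eta(\tau\pm)=0$. So $\eta$ is continuous and vanishes at all phase times. By the Banach indicatrix formula (Federer 1969, 2.10.13), $|d\eta|$ gives no mass to a level set of $\eta$. The singular part of $d\eta$ is $-C_xf_u$ times that of $d\hat\mu$, which must therefore vanish. ■

Let $v(t,x,\lambda)$ be the solution $w$ of $H_w=0$, that is, $u_f$ in the new coordinates. It vanishes at phase times. Since $H_{ww}>0$ and $H_{w\lambda_y}=1$ at the phase point, $v$ can replace $\lambda_y$ as a coordinate. Write $-H_w=A\,(v-w)$ with $A>0$, and put $m=\mu/A$. The equations $H_w+2\mu w=0$ and $\dot\lambda_y=-H_y+\mu$ give

$$v=(1+2m)w,\quad \dot v=G-\tilde e\,m,\quad m\ge0,\quad r:=y-w^2\ge0,\quad mr=0. \tag{7}$$

Here $G=G(t,x,v,\lambda_\zeta)$ when $m=0$; we keep this function for all $m$ and absorb the terms of order $v-w=2mw$ in $\tilde e\,m$. Then $\tilde e$, $\dot\zeta$ and $\dot\lambda_\zeta$ are smooth functions of $(t,x,w,v,\lambda_\zeta)$, and $\tilde e=1$ at the phase point. The control $w$ is the projection of $v$ onto $[-\sqrt y,\sqrt y]$, so it is continuous.

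Two numbers are attached to $\tau$:

$$\gamma=\dot s(\tau),\qquad \Delta=\gamma+G_0-2G_0^2,\qquad\text{where } G_0=G|_{t=\tau}.$$

In the original coordinates, with $D=\partial_t+f(t,x,\hat u)\cdot\partial_x$,

$$\gamma=\frac{C_{uu}\,D^2h}{2\,(C_xf_u)^2}. \tag{8}$$

We call $\tau$ *nondegenerate* if $\gamma\notin\{-1/8,\,0,\,1\}$ and $\Delta\ne0$.

**Simple extremals.** Suppose that $\tau$ has a boundary arc on each side and that $C_u$ has a nonzero time derivative at $\tau$. Define the *index*

$$\rho=-C_xf_u\Big/\frac{d}{dt}C_u\quad\text{at } t=\tau .$$

If $w=k(t-\tau)+o(t-\tau)$, then $\rho=1/(2k)$. We call such a phase time *simple* in the following two cases:

- $\rho>2$ or $\rho<-1$, and $\mu$ has a finite positive limit at $\tau$;
- $-1<\rho<0$, and $\mu\to+\infty$ at $\tau$.

An extremal is *simple* if its phase times are simple, $\dot S\ne0$ at all regular zeros of $S$, and $S\ne0$ at $a$ and $b$. It then has finitely many phase times and finitely many *junctions*, by which we mean regular zeros of $S$.

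## 3. The structure of extremals near a phase time

Take $\tau=0$. Reversing the signs of $t,w,v,s$ preserves (6), (7), $\gamma$ and $\Delta$. It is therefore enough to consider $t\in(0,T]$ with $T$ small.

On a boundary arc, (6) and (7) give

$$\dot w=\frac{s+ew}{2w},\qquad 2w\,\dot m=G-\dot w-(\tilde e+2\dot w)\,m . \tag{9}$$

LEMMA 3.1 *Let $0$ be any phase time of an extremal.*

*(a) Near $0$ we have $|s|\le K\sqrt y$, and $\sqrt y$ and $w$ are Lipschitz. If $\gamma\le0$, one can take $K=3/2$, and $m$ is bounded.*

*(b) If $\gamma\Delta\ne0$, then $(0,T]$ is a single interior or boundary arc.*

*(c) If $\gamma\Delta\ne0$ or $\gamma>0$, then either $(0,T]$ is an interior arc, or $w/t$ converges to a root $k$ of*

$$2k^2=\gamma+k . \tag{10}$$

PROOF. (a) Near $0$ let $|e|\le9/8$ and $\dot s\le K_0$ with $K_0>0$. Put $\vartheta=\min\{2/3,\,K_0^{-1/2}/9\}$. Suppose that $s(t_0)=-s_0<0$ and $\sqrt{y(t_0)}<\vartheta s_0$. As long as $y\le y(t_0)$ and $0\le t-t_0\le s_0/(8K_0)$, equation (6) gives $\dot y\le-s_0/8$. Thus $y$ becomes negative within the time $8\vartheta^2s_0<s_0/(8K_0)$, which is impossible. For $s(t_0)>0$ argue backwards.

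Hence $|s|\le\sqrt y/\vartheta$, and $\sqrt y$ is Lipschitz by (6). The function $w$ is absolutely continuous, and almost everywhere $\dot w$ equals $G$ or $\pm d\sqrt y/dt$. So $w$ is Lipschitz.

If $\gamma\le0$, we can take $K_0$ small and $\vartheta=2/3$. Then $\tilde e+2\dot w\ge1/4$ in (9). Consequently there is an $M$ such that $w\dot m<0$ and $\dot v<0$ whenever $m>M$ and $y>0$. Let $m(t_0)>M$ at a regular time $t_0>0$.

If $w(t_0)>0$, then $m$ and $v>0$ increase backwards in time until a phase time is reached. This contradicts $v=0$ there. If $w(t_0)<0$, then $m$ increases and $v<0$ decreases forwards. No phase time can then occur in $[t_0,T]$, and $m(t_0)\le m(T)<\infty$. Finally, almost everywhere on $\{y=0\}$ we have $\dot v=0$ and $m=G/\tilde e$.

(b) For $\gamma\ne0$, part (a) shows that $y$ lies between two positive multiples of $t^2$. Put

$$\bar G=G(t,x,w,\lambda_\zeta),\qquad \Lambda=s+ew-2w\bar G .$$

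Almost everywhere, $\dot w=\bar G$ if $r>0$, and $\dot w=\bar G+\Lambda/(2w)$ if $r=0$. Therefore

$$\dot\Lambda=\gamma+(1-2G_0)\dot w+o(1)=\Delta+o(1)+O(|\Lambda|/\sqrt y).$$

So $\Lambda$ crosses each of its zeros in $(0,T]$ in the same direction. It has at most one zero, and none once $T$ is reduced. At a zero of $S=C_0(v^2-y)$ we have $\dot S=-C_0\Lambda$. The same argument now applies to $S$.

(c) Put $W=w/t$. On a boundary arc, $W$ is bounded and bounded away from $0$, and

$$t\dot W=\frac{\gamma+W}{2W}-W+o(1). \tag{11}$$

A level that does not solve (10) can be crossed in only one direction for small $t$. Hence $W$ converges, and the limit solves (10). This settles the case $\gamma\Delta\neq0$.

It remains to treat $\gamma>0$, $\Delta=0$. Then $k=G_0$ is a root of (10), and the other root $k'=1/2-k$ has the opposite sign. Up to $o(1)$, the quantity $t\dot W$ equals $k-W$ or $(k-W)(W-k')/W$ almost everywhere. Thus each small interval centred at $k$ is forward invariant for small $t$. If $\liminf_{t\to0}|W-k|=0$, it follows that $W\to k$. Otherwise $\Lambda/t=2k'(W-k)+o(1)$ has no zero near $0$. Then there is a single arc as in (b), and the first argument applies. ■

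An arc adjacent to $\tau$ is called *rigid* if it is an interior arc, or a boundary arc with one-sided index in $(-1,2)$ on which $\mu$ has a finite limit. Section 6 will show that rigid arcs are locally determined by $(\tau,x(\tau),\lambda(\tau))$.

THEOREM 3.2 (Classification) *A nondegenerate phase time is isolated and has a single arc on each side. Either it is simple, or one of these two arcs is rigid.*

PROOF. The first statement is Lemma 3.1(b). On an adjacent boundary arc, $w/t\to k$ and $\dot w\to k$. The index $\rho=1/(2k)$ solves $2\gamma\rho^2+\rho-1=0$, so $\rho\ne-1,2$. By (9),

$$t\dot m=-(1+\rho+o(1))\,m+\rho(G_0-k)+o(1). \tag{12}$$

The crossing argument shows that $m$ tends either to $m_*=\rho(G_0-k)/(1+\rho)$ or to $+\infty$. In the first case $m_*>0$, because $m\geq0$ and $\Delta\ne0$. The second case is impossible for $\rho<-1$, since large values of $m$ then increase with $t$. It is impossible for $\rho>0$, since $m$ would not be integrable.

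Thus an arc that is not rigid satisfies the one-sided version of simplicity. The two roots of (10) have sum $1/2$, so at most one of them gives an index outside $[0,2]$. If neither arc is rigid, they have the same index and $\tau$ is simple. ■

## 4. Shooting across phase points

Fix a simple extremal of $OC(p_0)$. Divide $[a,b]$ into intervals $I=[\alpha,\beta]$ whose end points are neither junctions nor phase times. These are alternately *regular intervals*, which contain no phase time, and short *windows* around single phase times. The first and last intervals are regular.

Let $\mathcal T_I$ be the space of pairs $z=(\xi,\omega)$ on $I$ with $\omega\in L^2$ and

$$\dot\xi=f_x\xi+f_u\omega,\qquad C_x\xi+C_u\omega=0\ \text{ on boundary arcs}. \tag{13}$$

Put $\Omega_I(z,\tilde z)=\int_I\tilde H''(z,\tilde z)\,dt$, where $\tilde H''$ is the Hessian in $(x,u)$. A *homogeneous multiplier* is a pair $(\eta,\tilde\mu)\in W^{1,1}\times L^1$ with

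$$\dot\eta=-f_x^*\eta-\tilde\mu C_x^*,\qquad f_u^*\eta+\tilde\mu C_u=0,\qquad \tilde\mu=0\ \text{ on interior arcs}. \tag{14}$$

For solutions of (13) and (14), the product $\eta^*\xi$ is constant.

We use a standard fact about equations of Briot–Bouquet type,

$$\sigma\,dX/d\sigma=\Phi(\sigma,X,q),\qquad \Phi(0,X_0,q_0)=0. \tag{15}$$

Let $\Phi$ be smooth and let $\Phi_X(0,X_0,q_0)$ have real nonzero eigenvalues. Let $\Pi$ be the spectral projection for the positive ones. *For small $T$, the continuous solutions on $[0,T]$ near $X_0$ are parametrized, smoothly in $C[0,T]$, by $q$ and $\Pi X(T)$.* Indeed, by variation of constants the operator $X\mapsto(\sigma X'-\Phi_XX,\ \Pi X(T))$ has an inverse that is bounded in the maximum norm uniformly in $T$. The contraction principle then applies.

PROPOSITION 4.1 *For each $I$ there is a $2n$-parameter family of simple extremal pieces for $p$ near $p_0$ which contains the nominal piece. Their boundary values $(x,\lambda)(\alpha)$, $(x,\lambda)(\beta)$ form a $2n$-dimensional manifold $\mathcal L_I(p)$ depending smoothly on $p$. Its tangent space at the nominal point consists of the vectors $(\xi(\alpha),\eta_\alpha,\xi(\beta),\eta_\beta)$ with $z\in\mathcal T_I$ and*

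$$\Omega_I(z,\tilde z)+\eta_\beta^*\tilde\xi(\beta)-\eta_\alpha^*\tilde\xi(\alpha)=0\qquad\text{for all }\tilde z\in\mathcal T_I. \tag{16}$$

*The solutions of (16) with $z=0$ are the boundary values of the homogeneous multipliers.*

PROOF. On a regular interval all junctions are transversal, so the flow from $\alpha$ to $\beta$ is smooth. The vector field is continuous. Hence the derivative of the flow solves the variational system without jumps, as in Maurer and Pesch 1994. This system consists of (13) and

$$\dot\eta=-\tilde H_{xx}\xi-\tilde H_{xu}\omega-f_x^*\eta-\tilde\mu C_x^*,\qquad \tilde H_{ux}\xi+\tilde H_{uu}\omega+f_u^*\eta+\tilde\mu C_u=0,$$

with $\tilde\mu=0$ on interior arcs. Differentiating $\eta^*\tilde\xi$ gives (16). Conversely, given (16), solve the first equation backwards from $\eta_\beta$, using the second to determine $\tilde\mu$ on boundary arcs. Both $\tilde\xi(\alpha)$ and the values of $\tilde\omega$ on interior arcs are arbitrary. So (16) yields $\eta(\alpha)=\eta_\alpha$ and the second equation on interior arcs.

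Now let $I$ be a window. Put $d=n-1$ if $\rho<0$, and $d=n+1$ if $\rho>2$.

*Boundary trajectories.* Since $\gamma\ne0$, the equation $s(\tau,0,\zeta_0,p)=0$ defines an $(n-1)$-dimensional manifold of points $(\tau,\zeta_0)$. At such a point substitute

$$\sigma=t-\tau,\qquad w=\sigma W,\qquad y=\sigma^2W^2,\qquad \zeta=\zeta_0+\sigma Z .$$

Then $s/\sigma$ is a smooth function of all these variables, and the boundary dynamics become

$$\sigma W'=\frac{s/\sigma+eW}{2W}-W,\qquad \sigma Z'=f^\zeta-Z . \tag{17}$$

Here $f^\zeta$ is the right side of the equation for $\zeta$. The Jacobian is triangular, with eigenvalues $\rho-2$ and $-1$.

Apply (15) on both sides of $\tau$, and continue to $\alpha$ and $\beta$ by the regular ODE. We obtain a family of boundary trajectories with a parameter $\theta\in\mathbb R^d$. The two values $W(0\pm)$ agree, since both come from the unique nearby equilibrium of (17). As $\dot w=W+\sigma W'$, the function $w$ of $\sigma$ depends smoothly on $(\theta,p)$ in the $C^1$-norm.

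It follows that $(x,u)$ is $C^1$ in $(t,\theta,p)$, and is a $C^1$-function of $(\theta,p)$ with values in $C(I)$. The end values $X^\alpha,X^\beta$ and the cost $J_I=\int_IL\,dt$ are smooth in $(\theta,p)$. The family contains every trajectory with $C\equiv0$ for which $(x,u)$ is $C^1$-close to the nominal pair. Indeed, $w$ then has a nearby simple zero, and $s=0$ there by (6).

The $\theta$-derivatives of the family belong to $\mathcal T_I$. An element of $\mathcal T_I$ is determined by $\xi(\alpha)$ and $\xi(\beta)$, since (13) is a regular ODE on either side of $\tau$. If a $\theta$-derivative of $(x,u)$ vanishes, then so does that of $\tau$, because $w(\tau)=0\ne\dot w(\tau)$. The derivatives of all other components of $\theta$ then vanish too. Hence $(X^\alpha_\theta,X^\beta_\theta)$ has rank $d$.

*Adjoint functions.* Along each of these trajectories we solve (4), at first ignoring the sign of $\mu$. Use $\chi=-H_w=2\mu w$ in place of $\lambda_y$. The equations become

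$$\chi'=-\frac{a_0(\sigma)}{\sigma}\chi+A_1,\qquad \lambda_\zeta'=A_2 .$$

Here $a_0$ is continuous and close to $\rho$. The $A_i$ are affine in $(\chi,\lambda_\zeta)$ with continuous coefficients. Put $V(\sigma,\sigma_1)=\exp(-\int_{\sigma_1}^\sigma a_0(\varsigma)\,d\varsigma/\varsigma)$. For $\sigma>0$ the bounded solutions are given by

$$\chi(\sigma)=\int_0^\sigma VA_1\,d\sigma_1\quad(\rho>2),\qquad \chi(\sigma)=V(\sigma,T)\chi(T)-\int_\sigma^TVA_1\,d\sigma_1\quad(\rho<0).$$

Together with the integrated equation for $\lambda_\zeta$, these are contractions for small $T$. The free data are $\lambda_\zeta(\tau)$ and, if $\rho<0$, also $\chi(\pm T)$. So the solutions form an affine space of dimension $2n-d$. They are determined by their boundary values.

The formulas give $|\chi|\le K|\sigma|$ if $\rho>2$, and $|\chi|\le K|\sigma|^\varepsilon$ for some $\varepsilon>0$ if $\rho<0$. The bounds are locally uniform. Hence $(\lambda,\mu)$ depends continuously on all data in $C\times L^1$.

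*Sign of the multiplier.* Outside a small interval $|\sigma|\le T'$, positivity of $m$ persists by uniform convergence. Inside it, $m$ satisfies (12) with slightly changed coefficients. Let $|\sigma|$ increase.

- For $\rho>2$, the bounded function $m$ starts near $m_*$ and can cross $m_*/2$ only upwards.
- For $\rho<-1$, it can cross $m_*/2$ only downwards, and it lies above this level at $\pm T'$.
- For $-1<\rho<0$, the last statement holds for a large level in place of $m_*/2$.

In each case $m>0$, and the perturbed phase time is simple.

*The manifold.* Differentiation under the integral shows that each adjoint solution satisfies

$$\partial_\theta J_I+\lambda(\beta)^*X_\theta^\beta-\lambda(\alpha)^*X_\theta^\alpha=0 . \tag{18}$$

These are $d$ independent equations for $(\lambda(\alpha),\lambda(\beta))$. By comparison of dimensions, they characterize the boundary values of adjoint solutions. Thus (18) defines the smooth manifold $\mathcal L_I(p)$.

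The boundary values of $\mathcal T_I$ are annihilated by a $(2n-d)$-dimensional space of homogeneous multipliers. Therefore $\mathcal T_I$ consists exactly of the $\theta$-derivatives, and the last assertion of the proposition holds. In particular, the elements of $\mathcal T_I$ are continuous and $\Omega_I$ is finite.

Finally, with the nominal $\lambda,\mu$, and with $\tilde H_x^0$ evaluated along the nominal extremal,

$$J_I+[\lambda^*x]_\alpha^\beta=\int_I\big(\tilde H(t,x,u,\lambda,\mu)-\tilde H_x^0\,x\big)\,dt .$$

The right side has Hessian $\Omega_I$ with respect to $\theta$. Linearizing (18) gives (16). ■

The *shooting equation* $F(\theta,p)=0$ is now defined as follows. The unknown $\theta$ collects $\nu$ and coordinates on all the manifolds $\mathcal L_I(p)$. The equations are the continuity of $(x,\lambda)$ at the nodes and the boundary conditions in (2) and (5). The map $F$ is smooth, and the *shooting matrix* $F_\theta$ is square.

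## 5. Second order conditions and solution differentiability

Let $\mathcal K$ be the space of solutions of (13) on $[a,b]$ with $\omega\in L^2$, $\xi(a)=0$ and $\psi_x\xi(b)=0$. The second variation is

$$\Omega(z,\tilde z)=\sum_I\Omega_I(z,\tilde z)+\xi(b)^*(g+\nu^*\psi)_{xx}\,\tilde\xi(b).$$

The extremal is called *controllable* if (14) on $[a,b]$, with $\eta(b)\in\operatorname{range}\psi_x^*$, has only the zero solution.

THEOREM 5.1 (Solution differentiability) *Assume (A1) and (A2), and consider a simple extremal of $OC(p_0)$.*

*(1) Its shooting matrix is regular if and only if it is controllable and $\Omega$ is nondegenerate on $\mathcal K$.*

*Suppose from now on that the matrix is regular.*

*(2) The extremal extends to a family $x_p,u_p,\lambda_p,\mu_p,\nu_p$ of simple extremals for $p$ near $p_0$. The junctions, the phase times and $\nu_p$ are smooth in $p$. As functions of $(t,p)$:*

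- *$x$ is $C^1$;*
- *$u$ is continuous, and is $C^1$ away from the junctions, in particular across the phase times;*
- *$x,u,\lambda,\mu$ are smooth away from the junctions and phase times.*

*The map $p\mapsto(\lambda_p,\mu_p)$ is continuous into $C\times L^1$.*

*(3) The nominal pair is a local minimum if and only if $\Omega(z,z)>0$ for all $z\in\mathcal K\setminus\{0\}$. In that case there is $\varepsilon>0$ such that*

$$J(x,u,p)\ge J(x_p,u_p,p)+\varepsilon\int_a^b(1+\mu_p)(u-u_p)^2\,dt \tag{19}$$

*for $\|p-p_0\|\le\varepsilon$ and all feasible $(x,u)$ within uniform distance $\varepsilon$ of $(x_p,u_p)$.*

PROOF. (1) On $\bigoplus_I\mathcal T_I$ let $\mathcal Mz$ consist of $\xi(a)$, the jumps of $\xi$ at the nodes, and $\psi_x\xi(b)$. Then $\mathcal K=\ker\mathcal M$. By the last assertion of Proposition 4.1, controllability means that $\mathcal M$ is onto. By (16), the kernel of $F_\theta$ is isomorphic to the space of pairs $(z,\eta)$ with

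$$\mathcal Mz=0,\qquad \Omega(z,\cdot)+\eta^*\mathcal M=0.$$

The range of $\mathcal M$ is finite-dimensional, so every functional that vanishes on $\mathcal K$ has the form $\eta^*\mathcal M$. This proves (1).

(2) Apply the implicit function theorem to $F$. The stated regularity was obtained for windows in the proof of Proposition 4.1. On regular intervals it follows from the transversality of the junctions and the continuity of the vector field.

(3) For a feasible pair with increment $\delta=(\delta x,\delta u)$ from $(x_p,u_p)$, Taylor's formula gives

$$J(x,u,p)-J(x_p,u_p,p)+\int\mu_p\,C(t,x,u,p)\,dt=\tfrac12\Omega_p(\delta,\delta)+o\Big(\int(1+\mu_p)\,\delta u^2dt\Big) \tag{20}$$

as $\|\delta\|_\infty\to0$ and $p\to p_0$. Here $\Omega_p$ is the second variation at parameter $p$, and we have used $\|\delta x\|_\infty\le K\|\delta u\|_2$.

*Necessity.* On windows, use the $d$-parameter families. On regular intervals, keep $C$ equal to its nominal value on a small neighbourhood of the active set, and let $u$ vary freely in $L^\infty$ elsewhere. This defines a $C^1$ Banach manifold of pieces that satisfy (3) and $\mu C=0$.

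As the neighbourhood shrinks, the tangent spaces of these manifolds increase to a dense subspace of $\bigoplus\mathcal T_I$. So $\mathcal M$ is eventually onto when restricted to them, and the union of the restricted kernels is dense in $\mathcal K$. By the implicit function theorem, each vector in such a kernel is tangent to a curve of feasible pairs. Now (20) gives $\Omega\ge0$ on $\mathcal K$. Nondegeneracy makes this inequality strict.

*Sufficiency.* Suppose that (19) fails. Then there are $p_i\to p_0$ and feasible increments $\delta_i\to0$ whose cost increase is at most $\varepsilon_i^2/i$, where

$$\varepsilon_i^2=\int(1+\mu_{p_i})\,\delta u_i^2\,dt>0 .$$

Put $z_i=(\xi_i,\omega_i)=\delta_i/\varepsilon_i$. By (20),

$$\limsup\Omega_{p_i}(z_i,z_i)\le0,\qquad \int\mu_{p_i}|C|\,dt=O(\varepsilon_i^2).$$

Along a subsequence, $\omega_i\rightharpoonup\omega$ in $L^2$ and $\xi_i\to\xi$ uniformly. On compact subintervals of boundary arcs, $\mu_{p_i}$ is bounded below. There $C/\varepsilon_i\to0$ in $L^1$, so $z=(\xi,\omega)\in\mathcal K$.

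Let $a_i=\sqrt{\tilde H_{uu}}$ along the $i$-th extremal. By (A1) and (A2), $a_i^2$ is uniformly comparable to $1+\mu_{p_i}$. By (2), $a_i$ converges in $L^2$ to its nominal value $a_\infty$. The sequence $a_i\omega_i$ is bounded in $L^2$, and hence converges weakly to $a_\infty\omega$. The functions $\tilde H_{xu}/a_i$ converge in measure and are bounded by $Ka_i$, so they converge in $L^2$.

Thus every term of $\Omega_{p_i}(z_i,z_i)$ converges, except $\|a_i\omega_i\|_2^2$, which is lower semicontinuous. We get $\Omega(z,z)\le0$ and so $z=0$. But then $\|a_i\omega_i\|_2\to0$, contrary to the normalization. ■

**A Riccati test.** Positivity of $\Omega$ can be checked much as in the regular case. On each regular interval let $Q$ be a symmetric solution of the Riccati equation (31) of Maurer and Pesch 1994. Let $(g+\nu^*\psi)_{xx}-Q(b)\ge0$ on $\ker\psi_x$. On each window require that the form

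$$\Omega_I(z,z)+[\xi^*Q\xi]_\alpha^\beta \tag{21}$$

be positive definite on the $d$-dimensional space $\mathcal T_I$.

On a regular interval, (21) equals the integral of $H_{uu}(\omega+H_{uu}^{-1}(H_{ux}+f_u^*Q)\xi)^2$ over the interior arcs. Summation gives $\Omega\ge0$ on $\mathcal K$. In case of equality, $z$ vanishes on the windows and $\xi$ solves a homogeneous linear ODE on the other intervals, so $z=0$.

## 6. Solution differentiability for almost every problem

Fix $p_0$. We replace $f,L,g$ by

$$f+\pi^f(t),\qquad L+\pi^L(t)^*x,\qquad g+(\pi^g)^*x . \tag{22}$$

This leaves $C$, $u_f$, $S$, (A1) and (A2) unchanged.

Call an interval *rational* if each end point is rational or equals $a$ or $b$. For each rational interval $\Gamma\subset[a,b]$, fix a smooth bump $b_\Gamma\ge0$, $b_\Gamma\ne0$, supported in its interior. Let $\pi_1,\pi_2,\dots$ list the triples $(\pi^f,\pi^L,\pi^g)$ with a single nonzero scalar component of one of the following kinds:

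- a monomial of degree at most $n$, or a bump $b_\Gamma$, in $\pi^f$ or $\pi^L$;
- a constant in $\pi^g$.

Scale them so that $\sum_jj\|\pi_j\|_{C^i[a,b]}<\infty$ for every $i$. The scale factors may be as small as we please. Put $\pi=\sum c_j\pi_j$, and give the cube of sequences $c\in[-1,1]^{\mathbb N}$ the product topology and the product of the uniform probability measures. Through $(c_j/j)$, the cube lies in the Banach space of null sequences. So $c$ is an admissible parameter in Sections 4 and 5.

THEOREM 6.1 (Generic solution differentiability) *Assume (A1) and (A2). For almost every $c$, every extremal of the perturbed problem $OC(p_0)$, in the sense of Section 2, is simple and has a regular shooting matrix.*

*Consequently, every such extremal that is a local minimum has a positive second variation on $\mathcal K$. It extends to a family of local minima for $p$ near $p_0$, with the differentiability properties of Theorem 5.1(2) and the uniform growth (19).*

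The proof counts the extremals through phase points, including the degenerate ones. A *half arc* consists of a value of $c$ and the restriction of an extremal to $[\tau,\tau+T]$, where $\tau$ is a phase time. It may contain further phase times. The next lemma also holds to the left of $\tau$.

LEMMA 6.2 *There are countably many classes of half arcs, each with a fixed $T$ and defined by Borel conditions, with the following properties.*

*(a) For each extremal and each of its phase times, the half arc belongs to a class for all small rational $T$.*

*(b) Consider half arcs of one class whose data agree on a time interval containing them. Then $(x,\lambda)(\tau+T)$ is a Lipschitz function of $(\tau,x(\tau),\lambda(\tau))$ and the single number $v(\tau+T)$.*

*(c) Rigid arcs at nondegenerate phase times belong to classes in which this number is not needed.*

PROOF. Fix a base point $(c,\tau,x,\lambda)$ belonging to a phase time, and use its normal form. We consider half arcs that stay in a small neighbourhood of it. In this neighbourhood $e$, $\tilde e$, $\dot s$ and $v$ are within $\varepsilon$ of their base values.

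Compare two half arcs, with indices $1$ and $2$, at equal values of $\sigma=t-\tau_i$. Write $\delta$ for differences, and put

$$B=|\delta\tau|+|\delta x(0)|+|\delta\lambda(0)|+|\delta v(T)|,\qquad Q=|\delta\tau|+\|\delta x\|_\infty+\|\delta\lambda_\zeta\|_\infty,$$

$$E=(1+m_1+m_2)\,\delta w^2+m_1r_2+m_2r_1,\qquad N^2=\int_0^TE\,d\sigma .$$

All constants below are independent of $T$. Gronwall's inequality gives

$$\|\delta x\|_\infty\le K(B+\sqrt T N),\qquad Q\le K(B+\sqrt TN+\|\delta v\|_1). \tag{23}$$

*Energy inequality.* By (4) and the complementarity conditions,

$$-(\delta\lambda^*\delta x)'=\{\delta H_x\,\delta x+\delta H_w\,\delta w-\delta\lambda^*\delta f\}+(\mu_1+\mu_2)\delta w^2+\mu_1r_2+\mu_2r_1 .$$

If $\delta\tau=0$, the braces are the sum of the two first order Taylor remainders of $H(\cdot,\lambda_1)$ and $H(\cdot,\lambda_2)$ between the points $(x_i,w_i)$. A time shift adds $O(|\delta\tau|(|\delta x|+|\delta w|+|\delta\lambda|))$. Since $H_{ww}>0$, integration and (23) yield

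$$N^2\le K\,(B+N+\|\delta v\|_1)(B+\sqrt TN). \tag{24}$$

We shall prove

$$\|\delta v\|_1\le K(B+N). \tag{25}$$

For small $T$, (24) then gives $N\le KB$, and (b) follows from (23).

By (7),

$$\delta v=(1+2m_2)\,\delta w+2w_1\delta m,\qquad \delta v'=-\tilde e_1\delta m+R, \tag{26}$$

where $|R|\le K(1+m_2)(Q+|\delta w|+|\delta v|)$. We use three kinds of classes.

*(i) The base point has $\gamma>0$, and $m\equiv0$.* Then $\delta v=\delta w$, and (25) is clear.

*(ii) The base point has $\gamma>0$, and $|w/\sigma-k|\le\varepsilon$ for a fixed root $k$ of (10).* Here $\rho=1/(2k)\ne1$. By (7), $\sigma(1+m_2)\le K|v_2|\le K\varepsilon$ and $\int m_2\,d\sigma\le K$. Eliminating $\delta m$ from (26), we find

$$(\sigma|\delta v|)'=(1-\rho+O(\varepsilon))\,|\delta v|+O\big((1+m_2)|\delta w|+Q\big).$$

Integration gives $\|\delta v\|_1\le K(B+N+TQ)$. With (23) this proves (25).

*(iii) The base point has $\gamma\le0$, and $|s|\le2\sqrt y$, $m\le M$ for a fixed integer $M$.* The constants may now depend on $M$. Let $\hat w$ be the projection of $2w_1$ onto $[-\sqrt{y_1},\sqrt{y_1}]$. We use the weight

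$$\phi=s_1+2\hat w ,$$

in the spirit of the multiplier method of Friedrichs 1958. As in Lemma 3.1(a), $\phi$ is Lipschitz, uniformly in the class. Moreover $|\phi|\le4\sqrt{y_1}\le KT$ and $\phi(0)=0$. We claim that almost everywhere

$$\phi'\,\delta v^2-2\tilde e_1\phi\,\delta v\,\delta m\le-\tfrac12\delta v^2+KE . \tag{27}$$

Where $r_1<\varepsilon y_1$, we have $\hat w=\pm\sqrt{y_1}=w_1(1+O(\varepsilon))$. Therefore

$$\phi'=\dot s_1+\frac{s_1}{w_1}+1+O(\varepsilon),\qquad \frac{\tilde e_1\phi}{w_1}=\frac{s_1}{w_1}+2+O(\varepsilon).$$

When $\delta m$ is eliminated by (26), the terms $s_1/w_1$ cancel. The left side of (27) becomes $(\dot s_1-1+O(\varepsilon))\,\delta v^2+O(|\delta v\,\delta w|)$. Since $\dot s_1\le\varepsilon$, the claim holds.

Where $r_1\ge\varepsilon y_1$, we have $y_1m_1=0$. Hence

$$y_1\,\delta m^2=y_1m_2^2\le Mm_2r_1/\varepsilon\le KE .$$

Then $\delta v^2\le KE$ by (26), and $(\phi\,\delta m)^2\le KE$. So (27) holds here too.

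By (26) and (27),

$$(\phi\,\delta v^2)'\le-\tfrac12\delta v^2+KE+KT(\delta v^2+Q^2).$$

Integrate and use (23). For small $T$ we obtain $\|\delta v\|_2\le K(B+N)$, which implies (25).

*Countability.* The normalizations (6) at nearby phase points differ by constant factors close to $1$. For $\gamma>0$, the roots of (10) depend continuously on $\gamma$. Apply Lindelöf's theorem separately to the base points with $\gamma>0$ and to those with $\gamma\le0$. Countably many small neighbourhoods then suffice, and (a) follows from Lemma 3.1(a) and (c).

*Rigid arcs.* An interior arc solves a smooth ODE. For a rigid boundary arc, write $\lambda_\zeta=\lambda_\zeta(\tau)+\sigma Y$, and adjoin to (17) the equation for $Y$ and the equation (9) for $m$. The resulting system has the form (15), with eigenvalues $-1$, $\rho-2$ and $-1-\rho$. All of them are negative. So the arc is locally a smooth function of $(c,\tau,x(\tau),\lambda(\tau))$. Lindelöf's theorem gives (c). ■

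PROOF OF THEOREM 6.1. *Step 1: the phase points.* By Lemma 2.1, at a phase time $(t,x,\lambda)$ lies in

$$\mathcal F_c=\{\,h=Dh=H_u(t,x,\hat u,\lambda)=0\,\}.$$

For almost every $c$ the following statements hold:

1. $\mathcal F_c$ is a manifold of dimension $2n-2$.
2. Its degenerate points lie on four manifolds of dimension $2n-3$.
3. The functions $h,Dh,\dots,D^{n+1}h$ have no common zero.
4. In the $n$-dimensional terminal manifold defined by $\psi=0$ and (5), the regular zeros of $S$ form a null set.

These follow from the parametric transversality theorem, applied to the coefficients of the monomials and of $\pi^g$, and from Fubini's theorem. We check that the relevant maps are submersions.

We have $h_x\ne0$ and $H_{u\lambda}=f_u^*\ne0$. The function $D^jh$ contains $h_x\,d^{j-1}\pi^f/dt^{j-1}$ and otherwise only lower derivatives of $\pi^f$. This gives statements 1 and 3 and, by (8), the three level sets of $\gamma$ in statement 2. The number $G_0$ has nonzero gradient with respect to $\pi^L(t)$, which does not enter the other equations. Also $\partial\Delta/\partial G_0\ne0$ when $\Delta=0$ and $\gamma\ne-1/8$. This gives the fourth manifold. Finally, $\pi^g$ translates $\lambda(b)$, and $S_\lambda\ne0$, which gives statement 4.

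We restrict $c$ to this Borel set of full measure. By statement 3, the phase times of each extremal are nowhere dense.

*Step 2: pieces of extremals.* Call a set *rectifiable* if it is covered by countably many Lipschitz images of subsets of $\mathbb R^{2n}$. Call it *thin* if these subsets can be taken of measure zero. Fix the data on an interval $[\alpha,\beta]$.

The boundary values of the pieces without phase times form a rectifiable set. Those having a zero of $S$ with $\dot S=0$ form a thin set. To see this, consider the locally Lipschitz map that sends a point of the hypersurface $\{S=0\}\subset\mathbb R^{1+2n}$ to the value of its orbit at time $\alpha$. At a tangency its derivative, if it exists, annihilates the direction of the orbit. The area formula (Federer 1969, 3.2.3) shows that the tangencies have a null image.

Call a piece *centred at $\tau$* if it consists of two half arcs at $\tau$ from the classes of Lemma 6.2, continued through regular times to $\alpha$ and $\beta$. Such pieces are described by a point of $\mathcal F_c$ and two numbers. Their boundary values thus form a rectifiable set.

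If $\tau$ is not simple, then by Theorem 3.2 it is degenerate or has a rigid arc. In the first case there are $(2n-3)+2$ parameters, and in the second at most $(2n-2)+1$. The boundary values of these pieces form a thin set.

*Step 3: almost surely all extremals are simple.* Take an extremal that is not simple. We can cut $[a,b]$ at finitely many regular times so that each piece is centred or free of phase times.

Indeed, cover the compact set of phase times by the symmetric neighbourhoods supplied by Lemma 6.2(a), and pass to a minimal finite subcover. Where two consecutive neighbourhoods overlap, cut in the overlap, between their centres. Elsewhere cut near their ends. The cuts can be made at regular times, since these are dense. If there is a phase time that is not simple, we first cut out a piece centred at it. If there is a tangential zero of $S$ in $(a,b)$ and all phase times are simple, we leave that zero inside a piece without phase times.

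Enlarge $a$, $b$ and the cuts to short rational intervals $\Gamma_0,\dots,\Gamma_\ell$, which leave pieces $I_1,\dots,I_\ell$ between them. We may assume that over $\Gamma_j$ the extremal stays in a rational ball on which the ODE has a Lipschitz constant at most $1/(4|\Gamma_j|)$. There are countably many choices of intervals, balls and classes, and of the place at which simplicity fails. Fix one choice.

Fix also all coefficients of $c$ except the $2n(\ell+1)$ coefficients of the bumps $b_{\Gamma_j}$. The data on the $I_j$ are then fixed. On $\Gamma_j$, the free coefficients enter the ODE for $(x,\lambda)$ as an additive term $b_{\Gamma_j}(t)\,q_j$, where $q_j\in\mathbb R^{2n}$ is an invertible linear function of them. Normalize $\int b_{\Gamma_j}dt=1$. If two solutions differ by $\delta^-$ and $\delta^+$ at the ends of $\Gamma_j$, the integrated ODE gives

$$|\delta q_j|\le|\delta^+-\delta^-|+\tfrac13\big(|\delta^-|+|\delta q_j|\big).$$

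So the free coefficients are a Lipschitz function of $\lambda(a)$, the boundary values of the $\ell$ pieces, and the point of the terminal manifold. These data range over Lipschitz images of a space of dimension $n+2n\ell+n=2n(\ell+1)$.

Since the extremal is not simple, one factor is restricted to a null set. This follows from Step 2, from statement 4 at $t=b$, or from $S_\lambda\ne0$ at $t=a$. Lipschitz maps between spaces of equal dimension preserve null sets. Hence the free coefficients lie in a null set.

For each of our choices, the set of exceptional $c$ is the projection of a Borel subset of a Polish space of extremals with marked times. It is therefore analytic, and so measurable. By Fubini's theorem it has measure zero.

*Step 4: almost surely all shooting matrices are regular.* Take a simple extremal for some $c$. Form its shooting function $F(\theta,c)$ with rational nodes. In each regular interval choose a short rational $\Gamma$ inside one arc. Varying the initial value and the coefficients of $b_\Gamma$ produces arbitrary first order changes of $(x,\lambda)$ at both ends of that interval, and does not affect the other intervals.

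Every node, as well as $a$ and $b$, is an end of a regular interval, and $\psi_x$ is onto. So $F$ is locally a submersion with respect to $\theta$ and these finitely many coefficients. By the theorems of Sard and Fubini, the nearby $c$ for which $F(\cdot,c)$ has a nearby singular zero form a null set. This set is measurable because it is $\sigma$-compact.

By Section 4, the zeros of $F$ include all simple extremals with the same windows that are close to the given one. Here closeness refers to $c$, to $\nu$, to $(x,\lambda)$ in the maximum norm, and to $(x,u)$ in the $C^1$-norm on the windows. This metric is separable, and there are countably many rational partitions. Hence countably many shooting functions cover all simple extremals. By Theorem 5.1(1), regularity of the shooting matrix does not depend on the partition.

This proves the first assertion. The second follows from Theorem 5.1. ■

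## 7. Three examples

The first two problems are convex, with a cost that is strictly convex in $u$. Their extremals are therefore the unique global minima, also after the perturbation (22). Theorem 5.1, applied with the parameter $c$, shows that their phase points persist on a neighbourhood of $c=0$. This neighbourhood has positive measure. Thus the condition $C_u\ne0$ cannot be added to the conclusion of Theorem 6.1.

EXAMPLE 1 (An unbounded multiplier) Minimize $\frac12\int_{-2}^2u^2dt$ subject to

$$\dot x=3(t-p)+u,\qquad u^2\le x,\qquad x(\pm2)=9/2 ,$$

with $p$ near $0$. Put $\sigma=t-p$ and

$$\sigma_\pm=\pm\Big((2\mp p)-\sqrt{9-2(2\mp p)^2}\Big).$$

For $\sigma_-\le\sigma\le\sigma_+$ the extremal is

$$x=\sigma^2,\qquad u=-\sigma,\qquad \mu=\sqrt{\sigma_\pm/\sigma}-1,\qquad \lambda=(1+2\mu)\sigma,$$

where $\pm$ is the sign of $\sigma$. On the two interior arcs,

$$u=-\lambda=-\sigma_\pm,\qquad x=\sigma^2+\tfrac12(\sigma-\sigma_\pm)^2 .$$

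The phase time $\tau=p$ is simple with $\rho=-1/2$, and $\dot S=-2\sigma_\pm\ne0$ at the junctions. A homogeneous multiplier vanishes on the interior arcs and hence everywhere. Also $\Omega=\int(1+2\mu)\omega^2dt$ is positive. So Theorem 5.1 applies.

However, $|\lambda(0,p)|\sim2\sqrt{|p|}$ as $p\to0$. The differentiability of the adjoint function known from the regular case does not extend to phase times.

EXAMPLE 2 (A boundary arc with both ends prescribed) Minimize $\int_{-1}^1(\frac12u^2+\frac32x)\,dt$ subject to

$$\dot x=-t/9+u,\qquad u^2\le x,\qquad x(\pm1)=1/36+p_\pm .$$

For $p=0$ the extremal is $x=t^2/36$, $u=t/6$, $\lambda=-t/2$, $\mu=1$. Its phase time $0$ is simple with $\rho=3$.

On each side of $0$, the solutions $\xi$ of (13) are the multiples of $|t|^3$, so $\mathcal K=\{0\}$. The solutions $\eta$ of the equations (14) are the multiples of $|t|^{-3}$, so the extremal is controllable. Theorem 5.1 applies and gives

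$$\frac{\partial x}{\partial p_\pm}(t,0)=\max\{\pm t,0\}^3 .$$

The constraint remains active on the whole interval, although the two end values vary independently. This is impossible on a boundary arc with $C_u\ne0$, where $x(a)$ determines $x(b)$.

EXAMPLE 3 (The friction circle) Let $t$ be arc length along a road of curvature $\kappa(t)>0$. Let $x$ be the squared speed and $u$ the longitudinal acceleration. Bounding the total acceleration gives

$$\dot x=2u,\qquad u^2+\kappa(t)^2x^2\le1 .$$

The phase points with $x>0$ are $x=1/\kappa$, $u=0$. They satisfy (A2), since $C_xf_u=4\kappa$. By Lemma 2.1, an extremal can meet them only where $\kappa'=0$, and there (8) gives $\gamma=-\kappa''/(8\kappa^3)$. Taking the apex of a bend at the highest admissible speed is thus a passage through a phase point. At a simple passage, the multiplier is unbounded exactly when $-\kappa''>8\kappa^3$.

## 8. Conclusion

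Under (A1) and (A2), the classical hypotheses of sensitivity analysis fall into two groups. A finite arc structure, non-tangential junctions, strict complementarity, a regular shooting matrix and, at local minima, the second order sufficient condition hold for almost every perturbation (22). The condition $C_u\ne0$ can fail on an open set of problems, but the differentiability of the state and the control does not require it. Near a simple phase time, the flow used in ordinary shooting is replaced by a smooth family of boundary trajectories with $n-1$ or $n+1$ parameters.

We have not treated abnormal extremals, phase points at the end times, several controls or constraints, or phase points with $C_{uu}=0$. The last case includes constraints that are affine in the control with a vanishing coefficient.
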